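# The Wang–Song theorem holds for injective Denjoy–Carleman mappings of the plane exactly in the quasianalytic classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Song stated a weak convergence theorem for an equilibrium problem and two relatively asymptotically nonexpansive mappings. We show that it is false as stated, already in the Euclidean plane, and we find the smoothness that makes it true for injective self-mappings of the whole plane. Consider a Denjoy–Carleman class with a logarithmically convex weight sequence. If the class is not quasianalytic, it contains a diffeomorphism that satisfies all the hypotheses and has the following property: for every admissible choice of weights, some sequence of iterates clusters at every point of the unit circle, although the only solution is the origin. If the class is quasianalytic, the theorem holds for all injective self-mappings of the plane in the class. The counterexample works both for Wang and Song's definition of an asymptotic fixed point and for Reich's. The positive result needs the former.

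**Keywords:** equilibrium problem; relatively asymptotically nonexpansive mapping; asymptotic fixed point; modified Mann iteration; quasianalytic class

## 1 Introduction and preliminaries

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$ with normalized duality mapping $J$, and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. For $F:C\times C\to\mathbb R$, write $EP(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$. Our bifunctions satisfy, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and weakly lower semicontinuous.

Let $T:C\to C$ have fixed point set $F(T)$. Two notions of asymptotic fixed point will occur. Reich's set $\widehat F(T)$ [2] consists of the weak limits of sequences $\{z_n\}\subset C$ with $\|z_n-Tz_n\|\to0$. Wang and Song [1] use the set $\widetilde F(T)$ of weak limits of sequences with $\|z_n-T^nz_n\|\to0$. Following [1], we call $T$ *relatively asymptotically nonexpansive* if $\widetilde F(T)=F(T)\ne\emptyset$ and, for some nonnegative $\mu_n\to0$,
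$$\phi(p,T^nx)\le(1+\mu_n)\phi(p,x),\qquad x\in C,\ p\in F(T),\ n\ge1.$$

Let $T,S$ be two such mappings, with a common sequence $\{\mu_n\}$, and let $\Phi=F(T)\cap F(S)\cap EP(F)$ be nonempty. The iteration of [1] starts from $y_0\in E$ and reads
$$\begin{cases}x_n\in C,\quad F(x_n,x)+\frac1{r_n}\langle x-x_n,Jx_n-Jy_n\rangle\ge0\quad\forall x\in C,\\ y_{n+1}=J^{-1}(\alpha_nJx_n+\beta_nJT^nx_n+\gamma_nJS^nx_n),\quad n\ge0.\end{cases}\tag{1.1}$$
Here $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum one, and
$$\inf_n r_n>0,\qquad\sum_n\mu_n<\infty,\qquad\liminf_n\alpha_n\beta_n>0,\qquad\liminf_n\alpha_n\gamma_n>0.\tag{1.2}$$
Theorem 2.1 of [1] asserts that $\{x_n\}$ converges weakly to a point of $\Phi$ if $E$ is uniformly smooth and uniformly convex and $J$ is weakly sequentially continuous. It identifies this point with the limit of the generalized projections $\Pi_\Phi x_n$. In a Euclidean space the geometric hypotheses are automatic, $J=I$, and $\Pi_\Phi$ is the metric projection.

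**Remark 1.1** Put $N(U)=\{n\ge1:T^nU\cap U\ne\emptyset\}$. In finite dimensions, a diagonal argument shows that
$$p\in\widetilde F(T)\iff N(U)\text{ is cofinite for every neighborhood }U\text{ of }p.\tag{1.3}$$
The proof in [1] obtains $\|T^nx_n-x_n\|\to0$ and then treats the limit of a *subsequence* as a point of $\widetilde F(T)$. At such a limit, the estimates give only that $N(U)$ is *thick*, that is, contains arbitrarily long blocks of consecutive integers. This is a local form of the difference between topological mixing and weak mixing; see Furstenberg [3].

Iterations with $T^n$ at step $n$ go back to Schu [4]; see also Tan and Xu [5]. Their mappings have uniformly Lipschitz powers. Liu [6] treated asymptotically quasi-nonexpansive mappings under a uniform Hölder condition on the powers. With $T$ in place of $T^n$, no such condition is needed; see Matsushita and Takahashi [7], Takahashi and Zembayashi [8], and Qin, Cho and Kang [9]. The theorem of [1] uses the powers without any equicontinuity assumption and relies on $\widetilde F(T)=F(T)$ instead.

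We determine when this hypothesis suffices for injective mappings with $C=E=\mathbb R^2$. It does not suffice for $C^\infty$ diffeomorphisms, even with $\mu_n=0$ and whatever admissible weights are chosen. It does suffice for injective real analytic mappings. Among the Denjoy–Carleman classes, the dividing line is quasianalyticity. We know of no earlier counterexample under the hypotheses of [1], and of no earlier theorem in which quasianalyticity replaces equicontinuity of the powers.

Throughout, $1=M_0\le M_1\le\cdots$ and $M_k^2\le M_{k-1}M_{k+1}$. A smooth mapping $f$ belongs to the Denjoy–Carleman class $C^M$ if, on each compact set, $|\partial^\alpha f|\le K^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}$ for some $K$ and all $\alpha$. The class is *quasianalytic* if a function in it, on a connected open set, is zero as soon as its Taylor series vanishes at one point. The choice $M_k=1$ gives the real analytic class. The choices $M_k=(k!)^\delta$, $\delta>0$, give the Gevrey classes, which are not quasianalytic.

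We identify $\mathbb R^2$ with $\mathbb C$ and denote the unit circle by $\Gamma$. We need six lemmas, of which the first three are known.

**Lemma 1.2** ([10, Sections 2.1–2.2]; the statement on flows is due to Komatsu [11]) *The class $C^M$ contains the real analytic mappings and is closed under sums, products and composition. The flow of a $C^M$ vector field is of class $C^M$. The class is quasianalytic if and only if $\sum_{k\ge1}M_{k-1}/(kM_k)=\infty$.*

**Lemma 1.3** (Poincaré; see [12, Chapter 11]) *Let $f$ be an orientation-preserving homeomorphism of $\Gamma$. If $f$ has a periodic point, every $\omega$-limit set is a periodic orbit. Otherwise all points have the same $\omega$-limit set.*

**Lemma 1.4** (cf. [1]) *Let $E$ be a Euclidean space, and let (1.1) and (1.2) hold. Then $\lim\|x_n-p\|$ exists for each $p\in\Phi$, and*
$$T^nx_n-x_n\to0,\qquad S^nx_n-x_n\to0,\qquad x_{n+1}-x_n\to0.$$
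*The cluster points of $\{x_n\}$ form a nonempty compact connected subset of $EP(F)$.*

*Proof* Let $p\in\Phi$. By (A2), $F(x_n,p)\le0$, so $\langle p-x_n,x_n-y_n\rangle\ge0$. Hence
$$\begin{aligned}\|x_{n+1}-p\|^2+\|x_{n+1}-y_{n+1}\|^2&\le\|y_{n+1}-p\|^2\\&\le(1+\mu_n)\|x_n-p\|^2-\alpha_n\beta_n\|T^nx_n-x_n\|^2-\alpha_n\gamma_n\|S^nx_n-x_n\|^2.\end{aligned}$$
All the limits follow from (1.2). A bounded sequence in $E$ whose increments tend to zero has a connected cluster set (Ostrowski's theorem [13]).

Let $a$ be a cluster point. Since $F(x,x_n)\le r_n^{-1}\langle x-x_n,x_n-y_n\rangle\to0$, (A4) gives $F(x,a)\le0$ for all $x\in C$. For $z_t=tx+(1-t)a$, (A1) and (A4) give $0\le tF(z_t,x)$. Thus $F(a,x)\ge0$ by (A3). □

Suppose that $C^M$ is not quasianalytic. Put $\lambda_0=1$ and $\lambda_j=M_{j-1}/M_j$ for $j\ge1$. This sequence is nonincreasing, and $\sum_{j\ge1}\lambda_j/j<\infty$. Therefore
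$$\sigma(z)=\sum_{j\ge0}\frac{\lambda_j}{z+j}$$
is holomorphic for $\operatorname{Re}z>0$ and is a decreasing bijection of $(0,\infty)$. Its derivative is bounded for $\operatorname{Re}z\ge1/2$. For $w>0$ and $j\ge1$,
$$|\sigma'(w)|\ge w^{-2},\qquad|\sigma''(w)|\le\frac2w|\sigma'(w)|,\qquad w|\sigma'(w)|\ge w\lambda_j\int_0^j\frac{dv}{(w+v)^2}=\frac{j\lambda_j}{w+j}.\tag{1.4}$$

**Lemma 1.5** *Let $C^M$ be non-quasianalytic. Let $h$ be holomorphic for $\operatorname{Re}z>0$ and real on $(0,\infty)$, with $|h(z)|\le Ke^{-c\operatorname{Re}z}$ for $\operatorname{Re}z\ge1/2$, where $c>0$. Put $g(s)=h(\sigma^{-1}(s))$ for $s>0$ and $g(s)=0$ for $s\le0$. Then $g\in C^M(\mathbb R)$.*

*Proof* The function $g$ is analytic away from $0$. Let $s=\sigma(w)$ with $w\ge1$. On the disc $|z-w|\le w/10$ we have $|(w+j)^2/(z+j)^2-1|<1/2$ for all $j$, so
$$|\sigma'(z)-\sigma'(w)|\le\tfrac12|\sigma'(w)|.$$
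Thus $\sigma$ is injective on this disc, and its image contains the disc of radius $w|\sigma'(w)|/20$ about $s$. Cauchy's estimate and the last inequality in (1.4), used for $j=1,\dots,k$, give
$$|g^{(k)}(s)|\le Ke^{-0.9cw}\,20^kk!\prod_{j=1}^k\frac{w+j}{j\lambda_j}=Ke^{-0.9cw}\,20^kk!\,M_k\binom{w+k}k.$$
Take $y=1-e^{-c/2}$ in the identity $\sum_k\binom{w+k}ky^k=(1-y)^{-w-1}$. It follows that
$$|g^{(k)}(s)|\le Ke^{c/2}(20/y)^kk!\,M_k\,e^{-0.4cw}.$$
So every derivative tends to zero as $s\downarrow0$, and the $C^M$ bounds hold near $0$. □

The next lemma is a shooting argument of the usual kind. Fix $0<\tau\le1/2$ and numbers $b_n\in[\tau,1-\tau]$, and define
$$\Lambda_n(u)=(1-b_n)u+\frac{b_nu}{1-u},\qquad I_n=\begin{cases}[1/4,\,1-\tau^2/10],&n\text{ even},\\ [1+\tau,\,4/\tau],&n\text{ odd}.\end{cases}$$

**Lemma 1.6** *For $n\ge n_0$, let $L_n$ be an interval and let $\rho_n\in[1,2]$. Suppose that for each such $n$ we have a continuous mapping $(t,u)\mapsto(t^+,u^+)$ from $L_n\times I_n$ to $L_{n+1}\times\mathbb R$ with $|u^+-\rho_n\Lambda_n(u)|\le1/5$. Then for each $t\in L_{n_0}$ there is $u\in I_{n_0}$ such that the successive images of $(t,u)$ lie in $L_n\times I_n$ for all $n\ge n_0$.*

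*Proof* For even $n$, we have $\Lambda_n(1/4)\le1/3$ and $\Lambda_n(1-\tau^2/10)\ge9/\tau$. For odd $n$, we have $\Lambda_n(1+\tau)<0$ and $\Lambda_n(4/\tau)\ge2$. In both cases, $u^+$ is to the left of $I_{n+1}$ when $u=\min I_n$, and to its right when $u=\max I_n$.

Fix $t$. By the intermediate value theorem there are compact intervals $I_{n_0}=K_{n_0}\supset K_{n_0+1}\supset\cdots$ such that the second coordinate at time $n$, as a function of the initial $u$, maps $K_n$ onto $I_n$. Take $u\in\bigcap K_n$. □

**Lemma 1.7** *Let $\Sigma$ be $\{\|x\|\le1\}$ or $\{\|x\|\ge1\}$ in $\mathbb R^2$. Let $H:\Sigma\to\Sigma$ be continuous and restrict to an orientation-preserving homeomorphism of $\Gamma$ with a fixed point $p$. Let $D$ be the continuous branch of $\arg(Hx/x)$ near $\Gamma$ with $D(p)=0$. Assume:*

(a) *for each $\varepsilon>0$, orbits starting sufficiently near $\Gamma$ stay within $\varepsilon$ of $\Gamma$;*

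(b) *every arc of $\Gamma$ contains a point with a neighborhood in $\Sigma$ on which $D\ge0$ throughout or $D\le0$ throughout.*

*Let $p'\in\Gamma$. Suppose that for all neighborhoods $U$ of $p$ and $U'$ of $p'$ in $\Sigma$, the set $H^mU$ meets $U'$ for some $m$. Then, for all such $U,U'$, it does so for all large $m$.*

*Proof* We may assume $p'\ne p$. Near $\Gamma$ use the lifted angle $\theta\in\mathbb R$ and the distance $h\ge0$ to $\Gamma$. Let $\widetilde H$ be the lift of $H$ that changes $\theta$ by $D$. Let $P$ be an argument of $p$, and let $P_-<P<P_+$ be the adjacent arguments of $p'$.

By (a) and the hypothesis, for every $\varepsilon>0$ some orbit of $\widetilde H$ starts within $\varepsilon$ of $(P,0)$ and reaches either $\theta>P_+-\varepsilon$ or $\theta<P_-+\varepsilon$. One of the two alternatives holds for all $\varepsilon$. By symmetry, assume it is the first.

Fix $0<\varepsilon<P_+-P$. By (b), there are $P_+-\varepsilon<\theta_1<\theta_2<P_+$ and $0<h_0<\varepsilon$ such that $D\le0$ or $D\ge0$ on $[\theta_1,\theta_2]\times[0,h_0]$.

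Suppose that $D\le0$ there. Since $\widetilde H$ is increasing on $h=0$, we have $\theta+D(\theta,0)\le\theta_1$ for $\theta\le\theta_1$. Decrease $h_0$, using the uniform continuity of $D$, so that $\theta+D(\theta,h)\le\theta_2$ whenever $\theta\le\theta_2$ and $h\le h_0$. By (a), no orbit starting sufficiently near $(P,0)$ then passes $\theta_2$, a contradiction. Hence $D\ge0$ on the rectangle.

Let $B$ be an arbitrarily small connected neighborhood of $(P,0)$ whose orbits stay in $h\le h_0$. Some $\widetilde H^mB$ contains a point with $\theta\ge\theta_1$. This set is connected and contains $(P,0)$, so it meets $\{\theta_1\}\times[0,h_0]$. As $D\ge0$ on that segment, $\widetilde H^{m+1}B$ again contains a point with $\theta\ge\theta_1$. By induction, all later images meet the segment. The segment lies within $2\varepsilon$ of $(P_+,0)$, and $\varepsilon$ was arbitrary. □

## 2 Main results

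**Theorem 2.1** *Let $C^M$ be non-quasianalytic. There is a diffeomorphism $T$ of $\mathbb R^2$, of class $C^M$, with the following properties.*

(a) *$\|Tx\|\le\|x\|$ for all $x$, and $F(T)=\widehat F(T)=\widetilde F(T)=\{0\}$. In particular, $T$ is relatively asymptotically nonexpansive with $\mu_n=0$.*

(b) *Take $C=E=\mathbb R^2$, $F=0$ and $S=T$, so that $\Phi=\{0\}$. For every choice of parameters satisfying (1.2), there are uncountably many $y_0$ for which (1.1) gives*
$$x_n=\exp\bigl(-i\log(2\log n)\bigr)+o(1).$$
*For these starting points, the cluster set of $\{x_n\}$ is $\Gamma$.*

*Proof* **Step 1. A flow outside the unit disc.** Write $x=\sqrt{1+s}\,e^{i\theta}$. For $s>0$, introduce $w>0$ and $t>1$ by $s=\sigma(w)$ and $t=e^w$. Put
$$\eta(t)=t^{-7/8},\qquad\omega(t)=\log\log t,\qquad\psi=\theta+\omega(t).$$
Define $\chi$ by $\tan\psi=\eta(t)\tan\chi$, with $\chi$ in the same interval $[k\pi/2,(k+1)\pi/2]$ as $\psi$, and $\chi=\psi$ at the endpoints.

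Consider the motion in which $\dot t=1$ and $\chi-\omega(t)$ is constant. Differentiation gives
$$\begin{aligned}\dot s&=\sigma'(w)e^{-w},\\ \dot\theta&=\frac{e^{-w/8}}w\sin^2\psi+\frac{e^{-15w/8}}w\cos^2\psi-\frac78e^{-w}\sin\psi\cos\psi-\frac{e^{-w}}w.\end{aligned}\tag{2.1}$$
Since $\eta<1$, we have $|\psi-\chi|\le\pi/2-\operatorname{dist}(\psi,\pi\mathbb Z)$. Also, $\theta-(\psi-\chi)=\chi-\omega(t)$ is constant along the motion. If primes on $\theta,\psi,\chi$ denote values at a later time on the same trajectory, it follows that
$$|\theta'-\theta|\le\pi-\operatorname{dist}(\psi',\pi\mathbb Z).\tag{2.2}$$

**Step 2. The mapping.** As $\psi=\theta+\log w$, we can write
$$\dot\theta=h_0(w)+h_1(w)\cos2\theta+h_2(w)\sin2\theta.$$
The functions $\cos(2\log z)$ and $\sin(2\log z)$ are bounded in the right half-plane. Hence $h_0,h_1,h_2$ and $\sigma'(z)e^{-z}$ satisfy the hypotheses of Lemma 1.5. Extended by zero to the closed unit disc, (2.1) is therefore a $C^M$ vector field $X_1$ on $\mathbb R^2$.

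Let $g$ be the function given by Lemma 1.5 for $h(z)=e^{-z}$, and put
$$\zeta(s)=\frac{g(2-s)}{g(2-s)+g(s-1)},\qquad X(x)=\zeta(s)X_1(x)-\bigl(g(-s)+1-\zeta(s)\bigr)x.$$
Thus $\zeta=1$ for $s\le1$ and $\zeta=0$ for $s\ge2$. The field $X$ is odd, of class $C^M$, and equal to $-x$ for $s\ge2$, so its flow $\Psi$ is complete. It vanishes on $\Gamma\cup\{0\}$, and $\langle X(x),x\rangle<0$ elsewhere. Define
$$T=R\circ\Psi_1,\qquad Rx=e^{i\pi\zeta(\|x\|^2-1)}x.$$
By Lemma 1.2, $T$ is a $C^M$ diffeomorphism. We have $T0=0$, $Tx=-x$ on $\Gamma$, and $\|Tx\|<\|x\|$ at all other points. So $F(T)=\{0\}$, and $\widehat F(T)=\{0\}$ by continuity. Moreover,
$$T^n=(-1)^n\Psi_n\quad\text{on }\{s\le1\}.\tag{2.3}$$
On $\{0<s\le1\}$, the forward flow is the motion of Step 1.

**Step 3. $\widetilde F(T)=\{0\}$.** Suppose that $z_n\to p\ne0$ and $T^nz_n\to p$. From $\|T^nz_n\|\le\|Tz_n\|$ we get $\|Tp\|=\|p\|$, so $p=e^{i\theta_0}\in\Gamma$. Along the odd integers, $\omega(m)$ tends to infinity with increments tending to zero. We can therefore let $m\to\infty$ through odd integers for which
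$$\theta_0+\omega(m)\to1/4\pmod\pi.$$

By (2.3), $\Psi_mz_m\to-p$. The flow is radial in the unit disc, so $\|z_m\|>1$ for large $m$. Let the trajectory from $z_m$ to $\Psi_mz_m$ run from $(t,\theta)$ to $(t+m,\theta')$. Then
$$\liminf|\theta'-\theta|\ge\pi,\qquad\theta'\to\theta_0\pmod\pi.\tag{2.4}$$

If $t\ge m^9$, then (2.1) gives $|\theta'-\theta|\le4mt^{-1/8}\le4m^{-1/8}$. So for large $m$ we have $t<m^9$, and hence
$$0\le\omega(t+m)-\omega(m)\le\log10.$$
Thus $\psi'=\theta'+\omega(t+m)$ is within $o(1)$ of $[1/4,\,1/4+\log10]+\pi\mathbb Z$. Since $1/4+\log10<\pi-1/4$, (2.2) gives $|\theta'-\theta|\le\pi-1/4+o(1)$. This contradicts (2.4) and proves (a).

**Step 4. One step of the iteration.** With the data in (b), we have $x_n=y_n$ and
$$x_{n+1}=Q_nx_n,\qquad Q_n=(1-b_n)I+b_nT^n,\qquad b_n=\beta_n+\gamma_n.$$
By (1.2), there is $\tau\in(0,1/2]$ with $b_n\in[\tau,1-\tau]$ for large $n$. Put
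$$L_n=[\tau n^2/5,\,n^2],\qquad\varepsilon_n(t)=\frac{t^{1/8}\log t}n.$$
Let $x$ have coordinates $t\in L_n$ and $\psi=u\varepsilon_n(t)$, where $u\in I_n$. The estimates below hold as $n\to\infty$, uniformly on $L_n\times I_n$. Note that $u$ is bounded, and bounded away from $0$ and $1$.

Write $\varepsilon=\varepsilon_n(t)$ and $\delta=\omega(t+n)-\omega(t)$. Then
$$\varepsilon\asymp n^{-3/4}\log n,\qquad\delta\sim\frac n{t\log t}=o(\varepsilon),\qquad\eta(t)\sim\eta(t+n)\sim\varepsilon\delta.$$
From $\cot\chi=\eta(t)\cot\psi$ we obtain $\chi=\pi/2-\delta(1/u+o(1))$. After time $n$, therefore,
$$\chi'=\chi+\delta=\frac\pi2-\delta\Bigl(\frac{1-u}u+o(1)\Bigr),\qquad\tan\psi'=\varepsilon\Bigl(\frac u{1-u}+o(1)\Bigr).$$
For even $n$ we have $u<1$, so $\chi'<\pi/2$ and $\psi'$ is near $0$. For odd $n$ we have $u>1$, so $\chi'>\pi/2$ and $\psi'$ is near $\pi$. This half-turn cancels the sign in (2.3). In both cases, modulo $2\pi$,
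$$\arg x=-\omega(t)+\varepsilon u,\qquad\arg T^nx=-\omega(t)+\varepsilon\Bigl(\frac u{1-u}+o(1)\Bigr).\tag{2.5}$$
Both points have norm $1+o(1)$. Hence
$$\arg Q_nx=-\omega(t)+\varepsilon\bigl(\Lambda_n(u)+o(1)\bigr).\tag{2.6}$$

For the radial coordinate, write $s(t)=\sigma(\log t)$ and $d=n|s'(t)|$. By (1.4) and the boundedness of $\sigma'$,
$$\frac1{4n\log^2n}\le d=O(1/n).$$
So $d=o(\varepsilon)$ and $\varepsilon^2=o(d)$. Also $|s''(t)/s'(t)|\le3/t$ for $t\ge e$, so $s'$ equals $(1+o(1))s'(t)$ throughout $[t,t+n]$. Together with (2.5), this gives $\|T^nx-x\|=O(\varepsilon)$. Therefore
$$\begin{aligned}\|Q_nx\|^2-1&=(1-b_n)s(t)+b_ns(t+n)-b_n(1-b_n)\|T^nx-x\|^2\\&=s(t)-(b_n+o(1))d.\end{aligned}$$
It follows that $Q_nx$ lies outside the unit disc and has $t$-coordinate $t^+=t+(b_n+o(1))n$. For large $n$ we have $\tau n/2\le t^+-t\le n$, and thus $t^+\in L_{n+1}$.

Finally, $0\le\omega(t^+)-\omega(t)\le\delta=o(\varepsilon)$ and $\varepsilon_{n+1}(t^+)\sim\varepsilon$. By (2.6), the $\psi$-coordinate of $Q_nx$, chosen near zero, is $u^+\varepsilon_{n+1}(t^+)$ with
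$$u^+=\Lambda_n(u)+o(1).$$
The pair $(t^+,u^+)$ depends continuously on $(t,u)$.

**Step 5. Divergent sequences.** Lemma 1.6 applies with $\rho_n=1$ from some $n_0$ on. For each $t\in L_{n_0}$, it provides a point $x_{n_0}$ with this $t$-coordinate whose iterates satisfy $(t_n,u_n)\in L_n\times I_n$ for all $n\ge n_0$. Then $\|x_n\|\to1$ and
$$\arg x_n=-\log\log t_n+o(1)=-\log(2\log n)+o(1)\pmod{2\pi}.$$
The cluster set of such a sequence is $\Gamma$.

It remains to reach these points from time zero. Outside a large disc, $Q_nx=(1-b_n+b_ne^{-n})x$, and the coefficient is positive. By the Brouwer degree, every $Q_n$ is surjective. Each of the uncountably many points $x_{n_0}$ is therefore $Q_{n_0-1}\cdots Q_0y_0$ for some $y_0$. □

**Remark 2.2** Theorem 2.1 disproves Theorem 2.1 and Corollary 2.3 of [1] under either definition of an asymptotic fixed point. The mapping $T\oplus\frac12I$ does the same in every Hilbert space of dimension at least two. On the real line the statement of [1] is true. There the connected cluster set in Lemma 1.4 lies in a sphere with at most two points, so $\{x_n\}$ converges, and its limit belongs to $\widetilde F(T)\cap\widetilde F(S)\cap EP(F)=\Phi$.

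**Theorem 2.3** *Let $C^M$ be quasianalytic, and let $C=E$ be the Euclidean plane. Let $F$ satisfy (A1)–(A4). Let $T,S$ be injective relatively asymptotically nonexpansive mappings of class $C^M$ with $\Phi\ne\emptyset$. If (1.2) holds, then for every $y_0$ the sequence $\{x_n\}$ given by (1.1) converges to a point $\bar x\in\Phi$, and $\bar x=\lim\Pi_\Phi x_n$.*

*Proof* If $\{x_n\}$ converges, Lemma 1.4 puts its limit in $\widetilde F(T)\cap\widetilde F(S)\cap EP(F)=\Phi$. The last assertion then follows from the continuity of $\Pi_\Phi$.

Suppose that $\{x_n\}$ does not converge. After a translation and a dilation, we may assume that $0\in\Phi$ and $\|x_n\|\to1$. The cluster set $A$ is a connected subset of $\Gamma$ with more than one point, so it contains an arc.

We shall prove that $A\subset F(T)$. The same argument applies to $S$, so $A\subset\Phi$ by Lemma 1.4. For $a\in A$, the limit of $\|x_n-a\|$ then exists and must be zero, which is the desired contradiction.

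**Step 1. The circle is invariant.** Put $\kappa_n=\sqrt{1+\mu_n}$ for $n\ge1$, and $\kappa_0=1$. For $z\in F(T)$ and $0\le j\le n$,
$$\kappa_{n-j}^{-1}\|T^nx_n-z\|\le\|T^jx_n-z\|\le\kappa_j\|x_n-z\|.\tag{2.7}$$
We also have $\|T^j(T^nx_n)-z\|\le\kappa_{n+j}\|x_n-z\|$. Fix $j$, and pass to the limit in this inequality and in the left half of (2.7), along a subsequence converging to $a\in A$. We obtain
$$\|T^ja-z\|=\|a-z\|,\qquad a\in A,\ z\in F(T),\ j\ge0.\tag{2.8}$$

In particular, the $C^M$ function $\theta\mapsto\|Te^{i\theta}\|^2-1$ vanishes on an interval, and so vanishes identically. Being injective, $T$ restricts to a homeomorphism of $\Gamma$. The image of the open unit disc is connected, contains $0$ and misses $\Gamma$. It therefore lies in that disc, and it is the whole disc by the Brouwer degree. Thus $T$ is a homeomorphism of the closed disc and maps the exterior into itself. Consequently,
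$$\begin{aligned}1\le\|T^nx\|&\le\kappa_n\|x\|&&\text{if }\|x\|\ge1,\\ \kappa_n^{-1}\|x\|\le\|T^{-n}x\|&\le1&&\text{if }\|x\|\le1.\end{aligned}$$
These bounds control all large $n$, and continuity controls the finitely many others. So condition (a) of Lemma 1.7 holds for $T$ on the closed exterior and for $T^{-1}$ on the closed disc.

**Step 2. $T$ has a fixed point on $\Gamma$.** An orientation-reversing circle homeomorphism has a fixed point, so assume that $T|_\Gamma$ preserves orientation. Since $\widetilde F(T)=F(T)$, it suffices to find $p\in\Gamma$ satisfying the condition in (1.3).

First suppose that $T|_\Gamma$ has no periodic point. Take $p$ in the common $\omega$-limit set of Lemma 1.3, and let $U$ be an open neighborhood of $p$. Finitely many of the open sets $(T^j)^{-1}U$ cover $\Gamma$. We have $\|x_n\|\to1$ and $T^nx_n-x_n\to0$. So for every large $n$, one of these sets contains both $x_n$ and $T^nx_n$. Then $T^jx_n$ and $T^n(T^jx_n)$ both lie in $U$. Hence $N(U)$ is cofinite.

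Now suppose that $T|_\Gamma$ has a periodic point. Let $W$ be the set of points of $\Gamma$ at which $N(U)$ is thick for every neighborhood $U$. This set is closed, and it contains $A$ by Lemma 1.4. It satisfies $TW\subset W$ because $N(T^{-1}U)\subset N(U)$. By Lemma 1.3, $W$ contains a periodic point $p$. Let $q$ be its period, and put $H=T^q$.

Let $D$ be the branch of $\arg(Hx/x)$, on an annulus about $\Gamma$, with $D(p)=0$. The corresponding lift of $H|_\Gamma$ is increasing and has a fixed point, so $|D|<2\pi$ on $\Gamma$. Hence $D$ vanishes at every fixed point of $H$ on $\Gamma$.

We check condition (b) of Lemma 1.7, which is trivial if $D\equiv0$. Otherwise, $D$ is a nonzero $C^M$ function of $(\theta,s)$, where $s=\|x\|^2-1$. By quasianalyticity, its Taylor series vanishes nowhere. Given an open arc, take the least $k$ such that $\partial_s^kD(\cdot,0)$ is not identically zero on it. Near a point where this derivative is nonzero,
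$$D(\theta,s)=s^k\bigl(c(\theta)+O(s)\bigr),\qquad c(\theta)\ne0.$$
So (b) holds for $H$ on each side of $\Gamma$. It also holds for $H^{-1}$ on the disc, whose angular displacement is $-D\circ H^{-1}$.

Fix $0\le j<q$ and put $p'=T^{q-j}p$. Given neighborhoods $U$ of $p$ and $U'$ of $p'$, choose a neighborhood $V\subset U$ of $p$ with $T^{q-j}V\subset U'$. The thick set $N(V)$ contains some $n\equiv j\pmod q$. Then $T^{n+q-j}V$ meets $U'$, so some $H^mU$ meets $U'$.

The connecting orbit lies in the closed disc or in the closed exterior. By shrinking $U$ and $U'$, we see that one of the two sides contains a connecting orbit for every choice of $U,U'$. If it is the exterior, apply Lemma 1.7 to $H$. If it is the disc, apply the lemma to $H^{-1}$, with $p$ and $p'$ exchanged. In both cases, for all $U,U'$, the set $H^mU$ meets $U'$ for all large $m$.

Since $T^jp'=p$, we may choose $U'$ with $T^jU'\subset U$. Then $qm+j\in N(U)$ for all large $m$. As $j$ was arbitrary, $N(U)$ is cofinite.

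**Step 3. $A\subset F(T)$.** Let $v\in\Gamma\cap F(T)$ and $a\in A$. Let $a^*$ be the reflection of $a$ in the line $\mathbb Rv$. The only points at the same distances as $a$ from both $0$ and $v$ are $a$ and $a^*$. Suppose that $Ta\ne a$. By (2.8) and injectivity, $a^*\ne a$ and $T$ exchanges $a$ and $a^*$.

Let $x_{n_i}\to a$. We claim that
$$\max_{0\le j\le n_i}\operatorname{dist}\bigl(T^jx_{n_i},\{a,a^*\}\bigr)\to0.$$
The points involved are bounded by (2.7), so it suffices to consider a subsequential limit $c$ of points $T^{j_i}x_{n_i}$ with $0\le j_i\le n_i$. After passing to a further subsequence, there are three cases.

- If $j_i=j$ is constant, then $c=T^ja\in\{a,a^*\}$.
- If $n_i-j_i=l$ is constant, then $T^lc=a$, and $c\in\{a,a^*\}$ by injectivity.
- If $j_i\to\infty$ and $n_i-j_i\to\infty$, then (2.7) with $z=0$ and $z=v$ gives $c\in\{a,a^*\}$.

This proves the claim. By continuity, for large $i$ the points $T^jx_{n_i}$, $0\le j\le n_i$, alternate between disjoint small neighborhoods of $a$ and $a^*$. The first and last of them are near $a$, so $n_i$ is even for large $i$. But $x_{n_i+1}\to a$ as well, so $n_i+1$ is also even for large $i$. This contradiction shows that $Ta=a$. □

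Combining Theorems 2.1 and 2.3 with Lemma 1.2 gives the exact threshold.

**Corollary 2.4** *The conclusion of [1, Theorem 2.1] holds in the Euclidean plane, with $C=\mathbb R^2$, for all admissible data in which $T$ and $S$ are injective and of class $C^M$, if and only if*
$$\sum_{k\ge1}\frac{M_{k-1}}{kM_k}=\infty.$$
*The same equivalence holds if one considers only $F=0$, $\mu_n=0$ and diffeomorphisms $S=T$.*

Finally, Theorem 2.3 becomes false if $\widetilde F$ is replaced by $\widehat F$ in the definition of the mappings.

**Proposition 2.5** *There is a norm-preserving real analytic diffeomorphism $T$ of $\mathbb R^2$ with $\widehat F(T)=F(T)=\{0\}$ and the following property. For every $\tau\in(0,1/2]$ and every $\{b_n\}\subset[\tau,1-\tau]$, some sequence satisfying $x_{n+1}=(1-b_n)x_n+b_nT^nx_n$ converges to a point of period two.*

*Proof* Let $\Psi$ be the flow of the odd polynomial field $i(\operatorname{Im}x)^2x$, and put $T=-\Psi_1$. The flow preserves $t=\|x\|^2$ and satisfies $\dot\theta=t\sin^2\theta$. No trajectory turns through an angle $\pi$, so $F(T)=\widehat F(T)=\{0\}$. If $0<\theta<\pi$, the angle $\theta'\in(0,\pi)$ after time $n$ satisfies $\cot\theta'=\cot\theta-nt$.

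For $n\ge1$, let $t\in L_n=[K+1/n,\,K+2]$ and $\theta=u/(nt)$ with $u\in I_n$. As $K\to\infty$, uniformly in $n$, $t$ and $u$,
$$\cot\theta'=nt\Bigl(\frac{1-u}u+o(1)\Bigr).$$
So $\theta'$ is near $0$ for even $n$ and near $\pi$ for odd $n$. Since $T^n=(-1)^n\Psi_n$,
$$\arg T^nx=\frac1{nt}\Bigl(\frac u{1-u}+o(1)\Bigr).$$
The next iterate therefore has coordinates satisfying
$$0\le t-t^+=b_n(1-b_n)\|T^nx-x\|^2=O\Bigl(\frac1{Kn^2}\Bigr),\qquad u^+=\frac{n+1}n\Lambda_n(u)+o(1).$$
For large $K$ we have $t^+\in L_{n+1}$, and Lemma 1.6 applies with $n_0=1$. As $x_1=x_0$, we obtain a sequence with $\arg x_n\to0$ and $\|x_n\|^2$ decreasing to a limit at least $K$. It converges to a positive real number $\bar x$, for which $T\bar x=-\bar x$ and $T^2\bar x=\bar x$. □

**Remark 2.6** Theorem 2.3 makes no assertion about noninjective mappings, proper subsets $C$, or dimensions above two. In particular, we do not know whether the statement of [1] holds for all real analytic diffeomorphisms of $\mathbb R^3$ that satisfy its hypotheses.

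## References

1. Wang, W, Song, J: Hybrid projection methods for a bifunction and relatively asymptotically nonexpansive mappings. Fixed Point Theory Appl. **2013**, Article ID 294 (2013)
2. Reich, S: A weak convergence theorem for the alternating method with Bregman distances. In: Kartsatos, AG (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 313-318. Dekker, New York (1996)
3. Furstenberg, H: Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. Math. Syst. Theory **1**, 1-49 (1967)
4. Schu, J: Weak and strong convergence to fixed points of asymptotically nonexpansive mappings. Bull. Aust. Math. Soc. **43**, 153-159 (1991)
5. Tan, KK, Xu, HK: Fixed point iteration processes for asymptotically nonexpansive mappings. Proc. Am. Math. Soc. **122**, 733-739 (1994)
6. Liu, Q: Iteration sequences for asymptotically quasi-nonexpansive mapping with an error member of uniform convex Banach space. J. Math. Anal. Appl. **266**, 468-471 (2002)
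7. Matsushita, S, Takahashi, W: Weak and strong convergence theorems for relatively nonexpansive mappings in Banach spaces. Fixed Point Theory Appl. **2004**, 37-47 (2004)
8. Takahashi, W, Zembayashi, K: Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces. Nonlinear Anal. **70**, 45-57 (2009)
9. Qin, X, Cho, YJ, Kang, SM: Convergence theorems of common elements for equilibrium problems and fixed point problems in Banach spaces. J. Comput. Appl. Math. **225**, 20-30 (2009)
10. Kriegl, A, Michor, PW, Rainer, A: The convenient setting for non-quasianalytic Denjoy-Carleman differentiable mappings. J. Funct. Anal. **256**, 3510-3544 (2009). arXiv:0804.2995
11. Komatsu, H: Ultradifferentiability of solutions of ordinary differential equations. Proc. Jpn. Acad., Ser. A **56**, 137-142 (1980)
12. Katok, A, Hasselblatt, B: Introduction to the Modern Theory of Dynamical Systems. Cambridge University Press, Cambridge (1995)
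13. Ostrowski, AM: Solution of Equations in Euclidean and Banach Spaces. Academic Press, New York (1973)
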